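# Scale resolution of delayed rejection MCMC methods with independent increments

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much can be gained from classical delayed rejection in dimension $d$. The candidates have independent symmetric increments, whose laws are arbitrary but fixed in advance, and the reverse move passes through the same rejected candidates. For every target, we show that in stationarity a rejected candidate within distance $b$ essentially forbids later moves of length between $r$ and $b$, except near a subspace whose dimension is of order $(b/r)^2$, up to logarithms of the number of stages. We then consider isotropic Gaussian targets with unknown standard deviation in $[1,R]$, where $R\to\infty$, and measure speed by the quadratic variation in the slowest direction. With at most $\exp(d^{o(1)})$ stages, the worst-case speed cannot exceed $(2+o(1))/\log(R\wedge\sqrt d)$. A single-stage Metropolis algorithm attains this bound when $R\le\sqrt d$. For larger $R$, with $\log R$ stages available, the bound is attained within a factor two, and with the exact constant if one may choose at random among $\log^2 d$ schedules of increments. For a single schedule of isotropic Gaussian increments and $R\ge\sqrt d$, the optimum falls to about $10.6\,(\log d)/d$. It is reached by multiplying the step size by about $2.38/\sqrt d$ at each stage.

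**AMS 2000 subject classifications:** Primary 65C40; secondary 60J22.
**Keywords and phrases:** Random walk Metropolis, delayed rejection, optimal scaling, minimax efficiency, robustness to tuning.

## 1. Delayed rejection and the choice of scale

The random walk Metropolis algorithm samples from a density $\pi$ on $\mathbb R^d$ by adding a symmetric increment to the current state and accepting or rejecting the result. Its efficiency depends strongly on the length of the increment. For the target $\mathcal N(0,\sigma^2\mathrm I_d)$ and increments of length $\ell\sigma$, the mean squared jump in stationarity is $\sigma^2\psi(\ell)$, where

$$\psi(\ell)\triangleq 2\ell^2\Phi(-\ell/2) \tag{1}$$

and $\Phi$ is the standard normal distribution function. The same function gives the speed of the limiting diffusion of Roberts, Gelman and Gilks (1997). Its maximum $\psi^\star\approx1.326$ is reached at $\ell^\star\approx2.38$.

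Delayed rejection (Tierney and Mira (1999); Mira (2001); Green and Mira (2001)) follows a rejected candidate by further ones within the same iteration. A common use is to try a long step first and shorter ones afterwards, in the hope that the algorithm will find a suitable length by itself. This is the role of the method in the DRAM algorithm of Haario *et al.* (2006).

Bédard, Douc and Moulines (2014) showed that this hope meets an obstacle in high dimension. For smooth product targets and two independent Gaussian increments with variances of order $1/d$, the second candidate is accepted with vanishing probability. They remarked that a second variance of order $1/d^2$ restores acceptance but yields negligible moves. They also obtained a real gain by placing both candidates on a common line. Their negative result leaves room for several remedies within the classical scheme: more stages, heavy-tailed, sparse or anisotropic increments, or a different acceptance rule. It also concerns a target of known scale, whereas delayed rejection is most attractive when the scale is unknown.

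Existing general bounds do not settle these questions. Pozza and Zanella (2025) prove that a reversible kernel choosing among $k$ candidates is dominated by $k$ times a Metropolis-Hastings kernel. They also bound the gain polylogarithmically for identically distributed Gaussian increments and smooth strongly log-concave targets. Both bounds leave open that an algorithm with many stages could perform as well as its best stage. Robustness to a wrong step size is studied by Livingstone and Zanella (2022), and Grazzi, Livingstone and Riou-Durand (2026) analyse the old remedy of drawing the step size at random (see Neal (2011)). Those two papers concern single-stage algorithms.

We first show that the obstacle is present for all targets, all independent symmetric increments, and all acceptance rules whose reverse move uses the same rejected candidates. We then compute its cost when the scale is unknown. The table gives the asymptotically optimal worst-case speed, defined in (7) and (8), over the targets $\mathcal N(0,\sigma^2\mathrm I_d)$ with $1\le\sigma\le d^{\beta}$, for fixed $\beta\ge1/2$. Except in the first row, the number of stages allowed lies between $1+\beta\log d$ and $\exp(d^{o(1)})$. A *schedule* is a list of increment laws, one for each stage.

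| Increments | Optimal worst-case speed |
|---|---|
| One stage, any symmetric law | $2/(\beta\log d)$ |
| One schedule of isotropic Gaussian laws | $8\psi^\star(\log d)/d$ |
| One schedule of arbitrary symmetric laws | between $2/\log d$ and $4/\log d$ |
| Random choice among $\lceil\log^2d\rceil$ schedules | $4/\log d$ |
| Random choice among $d$ schedules | at least a positive constant |

In particular, Gaussian delayed rejection loses a factor of order at least $d/\log^2 d$ against a Metropolis algorithm with a random step length, even if its extra stages cost nothing.

Section 2 defines the algorithms and gives two non-asymptotic bounds, Theorems 1 and 3 (proved in Appendices B and C). Section 3 treats targets of unknown scale in Theorem 4 (proved in Appendix D). Section 4 treats Gaussian increments in Theorem 6 (proved in Appendix E). Section 5 contains a discussion, and Appendix A collects two lemmas on acceptance probabilities.

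## 2. The $k$-step random walk delayed rejection algorithm

Let $\pi$ be a positive probability density on $\mathbb R^d$. A schedule is a list $(q_1,\dots,q_k)$ of probability measures on $\mathbb R^d$, each invariant under $z\mapsto-z$. They need not have densities or moments. We write $|\cdot|$ for the Euclidean norm and $C$ for absolute constants, whose value may change from line to line.

**Algorithm 1** (Delayed rejection with independent increments)**.**

(a) Given the current state $X$, draw $Z_j\sim q_j$ for $1\le j\le k$, independently of each other and of $X$. Set $Y_j=X+Z_j$.

(b) Examine the candidates in order. If $Y_1,\dots,Y_{j-1}$ have been rejected, accept $Y_j$ with probability $\alpha_j(X,Y_1,\dots,Y_j)$.

(c) If $Y_j$ is accepted, set $J=j$ and $X'=Y_j$. If all candidates are rejected, set $J=\infty$ and $X'=X$.

Throughout the paper $X\sim\pi$, and $\Delta\triangleq X'-X$. The measurable functions $\alpha_j$ may depend on the target in any way, subject to one assumption.

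**(A1)** For every $j\le k$ and every measurable $\varphi\ge0$ that is symmetric in its last $j-1$ arguments,

$$\mathbb E\left[\varphi(X,X',Y_1,\dots,Y_{j-1});J=j\right]=\mathbb E\left[\varphi(X',X,Y_1,\dots,Y_{j-1});J=j\right].$$

Thus each move is balanced by a reverse move with the same rejected candidates, in any order. In particular, the chain is reversible.

The classical rules have this property. Suppose that the $q_j$ have densities and put

$$F_j(x;y_1,\dots,y_j)\triangleq\pi(x)\prod_{i\le j}q_i(y_i-x)\prod_{i<j}\left[1-\alpha_i(x,y_1,\dots,y_i)\right]. \tag{2}$$

The rule of Mira (2001), used in DRAM, is

$$\alpha_j(x,y_1,\dots,y_j)=1\wedge\frac{F_j(y_j;y_{j-1},\dots,y_1,x)}{F_j(x;y_1,\dots,y_j)}. \tag{3}$$

One may also keep the rejected candidates in their original order, as the general formulation of Andrieu, Lee and Livingstone (2020) allows:

$$\alpha_j(x,y_1,\dots,y_j)=1\wedge\frac{F_j(y_j;y_1,\dots,y_{j-1},x)}{F_j(x;y_1,\dots,y_j)}. \tag{4}$$

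In both cases the density of $(X,Y_1,\dots,Y_j)$ on $\{J=j\}$ is the minimum of the numerator and the denominator, so (A1) holds. For $k=2$ and Gaussian increments, both rules give Algorithm 2 of Bédard, Douc and Moulines (2014).

For $b>0$, consider the event that a move of length at most $b$ is made after a nearby candidate has been rejected:

$$H_b\triangleq\left\{J<\infty,\ |\Delta|\le b,\ |Y_i-X|\wedge|Y_i-X'|\le b\text{ for some }i<J\right\}.$$

**Theorem 1.** *Fix a schedule, $0<r\le b$ and $\varepsilon\in(0,1]$. There is a linear subspace $V\subset\mathbb R^d$, depending only on these data, with*

$$\dim V\le C\,\frac{b^2}{r^2}\,\frac{\log^3(2k/\varepsilon)}{\varepsilon},$$

*such that for every target and all acceptance functions satisfying (A1),*

$$\mathbb P\left[H_b,\ \operatorname{dist}(\Delta,V)\ge r\right]\le\varepsilon. \tag{5}$$

The proof is in Appendix B. It is a two-point testing argument, of the kind used for lower bounds in statistics. By (A1), an observer who sees the rejected candidates and the two ends of a move cannot tell at which end the move started. However, an increment of length at most $b$ can have variance above $r^2$ in at most $(b/r)^2$ orthogonal directions. In the other directions, the rejected candidates reveal the starting point.

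A first consequence is that the vanishing of the later stages requires neither a product target nor Gaussian increments.

**Corollary 2.** *Let $k$ be fixed. Suppose that the coordinates of $\sqrt d\,Z_j$ are i.i.d., with a symmetric law of variance $\ell_j^2\in(0,\infty)$ that does not depend on $d$. Then $\mathbb P[2\le J<\infty]\to0$ as $d\to\infty$, uniformly over all targets and all acceptance functions satisfying (A1).*

We now allow some randomization between iterations. A *$(k,N)$-design* consists of at most $N$ schedules, each with at most $k$ stages, and a probability vector on these schedules. At each iteration a schedule is drawn independently of the state. Algorithm 1 is then run with acceptance functions satisfying (A1) for that schedule. This covers, for example, a finitely valued random factor multiplying all the increments, or a random choice of the block of coordinates to be updated.

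Theorem 1 suggests that only the first sufficiently short increment matters, so that a single stage could replace the whole design. We prove this for strongly log-concave targets, whose components may be dependent. Let $R\ge1$.

**(A2)** The function $x\mapsto-\log\pi(x)-|x|^2/(2\sigma^2)$ is convex, where $\sigma\in[1,R]$.

**Theorem 3.** *Fix a $(k,N)$-design and $R\ge1$, and put*

$$\delta\triangleq\left(\frac{NR^2\log^5(2kd)}{d}\right)^{1/3}.$$

*There are a symmetric probability measure $m$ and a subspace $V$ with $\dim V\le C\delta d$, depending only on the design and on $R$, with the following property. Under (A1) and (A2), every orthogonal projection $\Pi$ that vanishes on $V$ satisfies*

$$\mathbb E|\Pi\Delta|^2\le\mathbb E|\Pi\Delta_m|^2+C\delta\sigma^2, \tag{6}$$

*where $\Delta_m$ is the stationary jump of the Metropolis algorithm with increment law $m$ for the same target.*

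The proof is in Appendix C. No factor depending on $k$ multiplies the Metropolis term in (6), and the same $m$ serves for all the targets.

## 3. Optimal speed for a target of unknown scale

From now on the target is $\mathcal N(0,\sigma^2\mathrm I_d)$. We define the *speed* as the normalized quadratic variation in the slowest direction:

$$\lambda(\sigma)\triangleq\frac d{\sigma^2}\min_{|v|=1}\mathbb E\langle\Delta,v\rangle^2. \tag{7}$$

It is at most $\mathbb E|\Delta|^2/\sigma^2$, with equality for algorithms that are equivariant under rotations.

An upper bound on the speed is a lower bound on the cost of sampling. For the minimizing $v$, the function $\langle x,v\rangle$ has lag-one autocorrelation $1-\lambda/(2d)$. Hence the spectral gap is at most $\lambda/(2d)$. By Jensen's inequality applied to its spectral measure, this function has integrated autocorrelation time at least $4d/\lambda-1$.

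The design must be chosen knowing only that $\sigma\in[1,R]$. The best guarantee is

$$\lambda^\star(R,k,N)\triangleq\sup\ \inf_{1\le\sigma\le R}\lambda(\sigma), \tag{8}$$

where the supremum is over $(k,N)$-designs and acceptance functions satisfying (A1). The acceptance functions may depend on $\sigma$. The parameters $R$, $k$ and $N$ may depend on $d$, and limits are taken as $d\to\infty$.

**(A3)** We have $\log k\le d^{o(1)}$, and $N\le d^{\gamma}$ for a fixed $\gamma<1$.

Under (A3), Theorem 3 gives $\lambda^\star(1,k,N)\to\psi^\star$; see (D.1). When the scale is known, no such design improves asymptotically on the Metropolis algorithm. When it is unknown, the following construction can do so.

**Algorithm 2** (Randomly shifted geometric schedule)**.** The parameters are a block size $n\le d$, a length $\ell_0$ and a ratio $\rho>1$. Cover the $d$ coordinates by $\lceil d/n\rceil$ blocks of size $n$.

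(a) Choose a block uniformly and keep the other coordinates fixed.

(b) On this block, run Algorithm 1 with rule (4) and increments

$$Z_j=\ell_jG_j/\sqrt n,\qquad \ell_j=\ell_0\,\rho^{-(j-1+\tau_j)},$$

where the $G_j$ are independent $\mathcal N(0,\mathrm I_n)$ vectors. The shifts $\tau_j$ are chosen in one of two ways.

- *Independent shifts:* $\tau_j=U_j^2$, with $U_j$ independent and uniform on $(0,1)$. Here $q_j$ is the marginal law of $Z_j$, and there is one schedule per block.
- *Common shift:* $\tau_j=\tau$ for all $j$, with $\tau$ drawn uniformly from $\{0,1/M,\dots,1-1/M\}$ at the start of the iteration. Here $q_j$ is the law of $Z_j$ given $\tau$, and there are $M$ schedules per block.

**Theorem 4.** *Assume (A3) and $R\to\infty$. Then*

$$\lambda^\star(R,k,N)\le\frac{2+o(1)}{\log\left(R\wedge\sqrt{d/N}\right)}. \tag{9}$$

*Moreover:*

*(i) If $R\le\sqrt{d/N}$, equality holds in (9), and it is attained by a Metropolis algorithm.*

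*(ii) If $R>\sqrt{d/N}$, $k\ge\log R$ and $N\ge\log^2d$, equality holds in (9), and it is attained by Algorithm 2 with a common shift.*

*(iii) If $R>\sqrt{d/N}$, $k\ge\log R$ and $N<\log^2d$, Algorithm 2 with independent shifts and $n=d$ attains at least half of the right-hand side of (9).*

The proof is in Appendix D. It also shows that the optimal value for single-stage algorithms is $(2+o(1))/\log R$, however large $R$ is. With one schedule, delayed rejection therefore improves the worst-case speed to first order only if the scale is uncertain by more than a factor $\sqrt d$. For every $R\ge\sqrt d$, some target in the range has a linear function with integrated autocorrelation time at least $(1-o(1))\,d\log d$.

**Remark 1.** For $R=d^\beta$ with $\beta>0$ fixed, (9) also gives the right order for the spectral gap. By Theorem 1 of Andrieu *et al.* (2024), the Metropolis algorithm with target $\mathcal N(0,\sigma^2\mathrm I_d)$ and increments $\mathcal N(0,\ell^2\mathrm I_d/d)$ has gap at least $c/d$ when $1\le\ell/\sigma\le2$, for an absolute constant $c>0$. Draw $\log\ell$ uniformly from $[0,\log 2R]$. Dirichlet forms are linear in the kernel, so the resulting gap is at least $c\log2/(d\log 2R)$ for all $\sigma\in[1,R]$. Under (A3), the optimal worst-case gap is thus of order $1/(d\log d)$.

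The logarithmic loss disappears when there are enough schedules to put all the candidates on one line. This is the device behind the shrinkage procedure of Neal (2003) and the common-direction algorithm of Bédard, Douc and Moulines (2014). We record the following elementary fact because it shows that some restriction on $N$ is needed for the speed to vanish.

**Proposition 5.** *There is an absolute constant $c>0$ such that $\lambda^\star(R,k,d)\ge c$ for all $d\ge1$, $R\ge1$ and $k\ge1+\log R$.*

## 4. The algorithm with Gaussian increments

The usual choice in practice is a single schedule of Gaussian laws with proportional covariances. Let $\lambda^\star_{\mathrm G}(R,k)$ be the value of (8) when the design is restricted to one schedule with $q_j=\mathcal N(0,\ell_j^2\mathrm I_d/d)$. The deterministic lengths $\ell_j>0$ are arbitrary and need not decrease.

**Theorem 6.** *Assume that $R\to\infty$, $k\ge\log R$ and $\log k\le d^{o(1)}$. Then*

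$$\lambda^\star_{\mathrm G}(R,k)=(8+o(1))\,\log(R^2\wedge d)\,\max\left\{\frac1{R^2},\frac{\psi^\star}d\right\}. \tag{10}$$

*If $R^2\le d/\psi^\star$, this value is attained with one stage. Otherwise it is attained by rule (4) with $\ell_{j+1}/\ell_j=\ell^\star/\sqrt d$.*

The proof is in Appendix E. It shows that an earlier increment of length $\ell$ restricts later moves as a Gaussian target of standard deviation $\ell/\sqrt d$ would. Useful stages must therefore be separated by a factor of order $\sqrt d$, and the least favourable $\sigma$ falls between two of them. The ratio $\ell^\star/\sqrt d$ already appears in Remark 2 of Bédard, Douc and Moulines (2014), where it maximizes a vanishing correction to the speed of a two-stage algorithm. Theorem 6 shows that it is minimax among all the Gaussian schedules and acceptance rules considered here.

For $R\ge\sqrt d$, it follows that every such Gaussian schedule has, for some $\sigma\in[1,R]$, an integrated autocorrelation time of at least $(1-o(1))\,d^2/(2\psi^\star\log d)$. The tuned Metropolis algorithm needs only order $d$.

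## 5. Discussion

The failure identified by Bédard, Douc and Moulines (2014) comes from combining independent increments with a return through the rejected candidates. Within (A3), and for Gaussian targets of known scale, no choice of increment laws, number of stages or acceptance rule repairs it. For an unknown scale, the best use of the stages is to space them by roughly $\sqrt d$ and to cover the gaps by randomization.

The upper bounds hold even if the acceptance rule knows the target and extra stages are free. They do not apply to rules that evaluate the target at additional points on the reverse path, as in Green and Mira (2001) and Modi, Barnett and Carpenter (2021). Nor do they apply when the increment laws are learned from the target, as in the adaptive part of DRAM.

Our matching constructions use rule (4), which differs from (3) from the third stage on. Their sharp constants concern quadratic variation, and we do not prove diffusion limits for them. For a single schedule of arbitrary laws and $R=d^\beta$ with $\beta>1/2$, we determine the constant only within a factor two.

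## Appendix A: Acceptance probabilities - General results

Put $a(z)\triangleq\int\pi(x)\wedge\pi(x+z)\,\mathrm dx$. Away from the origin, the stationary jump of the Metropolis algorithm with increment law $m$ has law $a(z)m(\mathrm dz)$. For the target $\mathcal N(0,\sigma^2\mathrm I_d)$ we have $a(z)=2\Phi(-|z|/2\sigma)$. Under (A2),

$$\sqrt{\pi(x)\pi(x+z)}\le\pi(x+z/2)\,\mathrm e^{-|z|^2/8\sigma^2},\qquad\text{so}\qquad a(z)\le \mathrm e^{-|z|^2/8\sigma^2}. \tag{A.1}$$

The first lemma is the maximality of the Metropolis rule (Peskun (1973); Tierney (1998)).

**Lemma 7.** *Let $m$ be a symmetric probability measure. Let $\mu$ be a measure on $\mathbb R^d\times\mathbb R^d$ that is invariant under exchange of the two arguments and satisfies $\mu(\mathrm dx,\mathrm dy)\le\pi(x)\,\mathrm dx\,m(\mathrm dy-x)$. Then the image of $\mu$ under $(x,y)\mapsto y-x$ is at most $a(z)m(\mathrm dz)$. In particular, under (A1),*

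$$\mathbb P[J=j,\ Z_j\in\mathrm dz]\le a(z)\,q_j(\mathrm dz). \tag{A.2}$$

*Proof.* The measure $\mathrm dx\,m(\mathrm dy-x)$ is invariant under the exchange. The density of $\mu$ with respect to it is therefore symmetric almost everywhere. Being at most $\pi(x)$, it is at most $\pi(x)\wedge\pi(y)$. Integrating over $x$ gives the first claim. For (A.2), take for $\mu$ the law of $(X,X')$ on $\{J=j\}$. ∎

**Lemma 8.** *Let the target be $\mathcal N(0,\sigma^2\mathrm I_n)$. Let $Z_i=\ell_iG_i/\sqrt n$, where $G_i\sim\mathcal N(0,\mathrm I_n)$, each $\ell_i$ takes values in a compact subset of $(0,\infty)$, and all these variables are independent. Use rule (4) with the marginal densities of the $Z_i$. Put*

$$f(u)\triangleq\left(1+\frac{u^2}{4n}\right)^{-n/2},\qquad v_j^2\triangleq\frac1{\sigma^2}+n\sum_{i<j}\frac1{\ell_i^{2}}.$$

*(i) For $s>0$, $\mathbb P[J=i,\ \ell_i\ge s]\le f(s/\sigma)$. Moreover $f(u)\le2/u$, and $f(u)\le256/u^4$ if $n\ge4$.*

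*(ii) There is a version of the conditional probability such that, for every $z$ and every event $E$ determined by $\ell_1,\dots,\ell_{j-1}$,*

$$\mathbb P[J=j\mid Z_j=z]\ge\mathbb E\left[2\Phi(-v_j|z|/2);E\right]-2\,\mathbb P[J<j,\ E].$$

*Proof.* (i) Given $Z_i$, the event $\{J=i\}$ is independent of $\ell_i$. By (A.1) and (A.2), its conditional probability is at most $\exp(-|Z_i|^2/8\sigma^2)$. The expectation of this bound given $\ell_i$ is $f(\ell_i/\sigma)$, and $f$ is decreasing. The two bounds on $f$ follow because $(1+x/n)^n$ increases with $n$.

(ii) Write $y=(y_1,\dots,y_{j-1})$. Let $A(x,y)$ be the density of $(X,Y_1,\dots,Y_{j-1})$ given the lengths, and let $w(x,y)=\prod_{i<j}[1-\alpha_i(x,y_1,\dots,y_i)]$. Denote by $A_z$ and $w_z$ the same functions evaluated at $(x+z,y)$. By (2), (4) and the symmetry of $q_j$, a version of the conditional probability is

$$\iint\left(\mathbb E[A]\,w\right)\wedge\left(\mathbb E[A_z]\,w_z\right)\mathrm dx\,\mathrm dy,$$

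where the expectations are over the lengths. The integrand is at least

$$\mathbb E\left[(Aw)\wedge(A_zw_z);E\right]\ge\mathbb E\left[A\wedge A_z-A(1-w)-A_z(1-w_z);E\right].$$

The Gaussian density $A$ has a precision matrix whose $x$-block is $v_j^2\mathrm I_n$. Hence $\iint A\wedge A_z=2\Phi(-v_j|z|/2)$. Each of the other two terms integrates to the probability of $\{J<j\}$ given the lengths. ∎

## Appendix B: Proof of Theorem 1 and Corollary 2

By rescaling, assume that $b=1$. Let $\eta\in(0,1/176]$, to be chosen at the end. Define

$$g(z)\triangleq1\wedge\mathrm e^{1-|z|},\qquad p_i\triangleq\mathbb E\,g(Z_i),\qquad\Lambda_j\triangleq\sum_{i<j}p_i.$$

Note that $g(z')\le\mathrm e\,g(z)$ whenever $|z-z'|\le1$.

**Step 1: the subspace.** Put $L=1+\log(k/\eta)$, so that $g(z)\le\eta/k$ for $|z|>L$. Consider the positive semidefinite matrix

$$\Sigma\triangleq\sum_{i=1}^k\frac{\mathbb E\left[g(Z_i)Z_iZ_i^{\top};\,|Z_i|\le L\right]}{1+\Lambda_{i+1}}.$$

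Its trace is at most $L^2\sum_ip_i/(1+\Lambda_{i+1})\le L^2\log(1+k)$. Let $V$ be the span of its eigenvectors with eigenvalue above $\eta r^2/4$. Then

$$\dim V\le\frac{4L^2\log(1+k)}{\eta r^2}. \tag{B.1}$$

For a unit vector $u\perp V$, put

$$S_j\triangleq\sum_{i<j}g(Z_i),\qquad B_j(u)\triangleq\sum_{i<j}g(Z_i)\,\mathbb 1\{|\langle Z_i,u\rangle|\ge r/2\}.$$

The terms with $|Z_i|>L$ contribute at most $\eta$ to $B_j(u)$. In the others, bound the indicator by $4\langle Z_i,u\rangle^2/r^2$ and use $\Lambda_{i+1}\le\Lambda_j$. This gives

$$\mathbb E\,B_j(u)\le\eta+\frac4{r^2}(1+\Lambda_j)\,u^\top\Sigma u\le2\eta(1+\Lambda_j). \tag{B.2}$$

**Step 2: a deviation bound.** Fix $j$ and $u$. Write $B=B_j(u)=\sum_{i<j}\xi_i$ and $g_i=g(Z_i)$, so that $0\le\xi_i\le g_i\le1$. We have

$$\mathrm e^{\xi_i-g_i/11}\le\mathrm e^{-g_i/11}+\mathrm e^{\xi_i}-1\le1-g_i/22+2\xi_i,$$

and therefore $\mathbb E\,\mathrm e^{\xi_i-g_i/11}\le\exp(-p_i/22+2\,\mathbb E\xi_i)$. By independence,

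$$\mathbb E\left[B\,\mathrm e^{B-S_j/11}\right]\le\sum_{i<j}\mathrm e\,\mathbb E[\xi_i]\prod_{l<j,\ l\ne i}\mathbb E\,\mathrm e^{\xi_l-g_l/11}\le\mathrm e\,\mathbb E[B]\exp\left(\frac{1-\Lambda_j}{22}+2\,\mathbb EB\right).$$

By (B.2) and $\eta\le1/176$, we have $2\,\mathbb EB\le(1+\Lambda_j)/44$. On the event $\{B\ge(1+S_j)/11\}$, the variable $11B\,\mathrm e^{B-S_j/11}$ is at least one. Hence

$$\mathbb P\left[B_j(u)\ge(1+S_j)/11\right]\le66\,\eta\,(1+\Lambda_j)\,\mathrm e^{-\Lambda_j/44}. \tag{B.3}$$

**Step 3: use of (A1).** Let $\mathsf A=\{z:|z|\le1,\ \operatorname{dist}(z,V)\ge r\}$. For $z\in\mathsf A$, let $u(z)$ be the normalized projection of $z$ on $V^\perp$. Then $\langle z,u(z)\rangle\ge r$ and $u(-z)=-u(z)$.

Consider the event $H_1\cap\{J=j,\ \Delta\in\mathsf A\}$. On it, put $S=S_j$ and $B=B_j(u(\Delta))$. Define $S'$ and $B'$ in the same way, with $Y_i-X'$ in place of $Z_i=Y_i-X$. For each $i<j$, at least one of $|\langle Y_i-X,u(\Delta)\rangle|$ and $|\langle Y_i-X',u(\Delta)\rangle|$ is at least $r/2$. Consequently

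$$B+B'\ge\sum_{i<j}g(Y_i-X)\wedge g(Y_i-X')\ge\frac{S\vee S'}{\mathrm e}\ge\frac{1+S\vee S'}{2\mathrm e}.$$

The last inequality holds because $S\vee S'\ge1$ on $H_1$. Since $4\mathrm e<11$, either $B\ge(1+S)/11$ or $B'\ge(1+S')/11$.

These two conditions are symmetric in the rejected candidates. Exchanging $X$ and $X'$ exchanges them and preserves the condition $\Delta\in\mathsf A$. By (A1),

$$\mathbb P[H_1,\ J=j,\ \Delta\in\mathsf A]\le2\,\mathbb P\left[Z_j\in\mathsf A,\ B_j(u(Z_j))\ge(1+S_j)/11\right].$$

Now $Z_j$ is independent of $Z_1,\dots,Z_{j-1}$, and $\mathbb P[Z_j\in\mathsf A]\le p_j$. Apply (B.3) conditionally on $Z_j$ and sum over $j$. Since $\Lambda_{j+1}-\Lambda_j=p_j\le1$,

$$\mathbb P[H_1,\ \Delta\in\mathsf A]\le132\,\eta\sum_{j\le k}p_j(1+\Lambda_j)\mathrm e^{-\Lambda_j/44}\le132\,\eta\,\mathrm e^{1/44}\int_0^\infty(1+t)\mathrm e^{-t/44}\,\mathrm dt\triangleq C_0\eta.$$

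Take $\eta=\varepsilon/C_0$, which is less than $1/176$. This proves (5), and (B.1) gives the bound on the dimension. ∎

*Proof of Corollary 2.* Fix $\varepsilon$ and apply Theorem 1 with $b=2\max_j\ell_j$ and $r=\min_j\ell_j/2$. The dimension of $V$ is bounded in $d$. We have $|Z_j|\to\ell_j$ in probability, and the projection of $Z_j$ on $V$ has mean square $\ell_j^2\dim V/d\to0$. So with probability tending to one, all the increments satisfy $|Z_j|\le b$ and $\operatorname{dist}(Z_j,V)\ge r$. In that case $2\le J<\infty$ implies the event in (5). Hence $\mathbb P[2\le J<\infty]\le\varepsilon+o(1)$, with an error that depends only on the schedule. ∎

## Appendix C: Proof of Theorem 3

If $\delta\ge1$, take $V=\mathbb R^d$. Otherwise put

$$t^2=16\log(2kd),\qquad b=Rt,\qquad r=\sqrt\delta,\qquad\varepsilon=\delta/t^2.$$

Since $1/\delta\le Cd^{1/3}$, we have $\log(2k/\varepsilon)\le C\log(2kd)$. Apply Theorem 1 to each schedule, and let $V$ be the sum of the resulting subspaces. Then

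$$\dim V\le CN\,\frac{R^2t^4}{\delta^2}\log^3(2kd)\le C\delta d.$$

Fix one schedule, with subspace $V_0\subset V$. Let $m_0$ be the law of the first increment $Z_j$ with $|Z_j|\le b$, taken to be $0$ if there is none. This law is symmetric. Since $\sigma t\le b$, the event $\{J<\infty\}$ is covered by the following four events, and we bound their contributions to $\mathbb E|\Pi\Delta|^2$.

1. *$|\Delta|>\sigma t$.* By (A.1) and (A.2), the contribution is at most
$$k\sigma^2\sup_{u\ge t}u^2\mathrm e^{-u^2/8}\le16k\sigma^2\mathrm e^{-t^2/16}=8\sigma^2/d\le C\delta\sigma^2.$$

2. *$\operatorname{dist}(\Delta,V_0)<r$.* Here $|\Pi\Delta|^2\le\delta\le\delta\sigma^2$.

3. *$H_b$ occurs, $|\Delta|\le\sigma t$ and $\operatorname{dist}(\Delta,V_0)\ge r$.* By (5), the contribution is at most $\sigma^2t^2\varepsilon=\delta\sigma^2$.

4. *$J<\infty$ and $|\Delta|\le b$, but $H_b$ does not occur.* By (A1), the law $\mu$ of $(X,X')$ on this event is invariant under exchange of its arguments. On this event $\Delta$ is the first increment of length at most $b$, so $\mu\le\pi(x)\,\mathrm dx\,m_0(\mathrm dy-x)$. By Lemma 7, the contribution is at most $\int|\Pi z|^2a(z)\,m_0(\mathrm dz)$.

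Average over the schedules, and let $m$ be the corresponding average of the measures $m_0$. This gives (6). ∎

## Appendix D: Proof of Theorem 4 and Proposition 5

We use the identity

$$\int_0^\infty\psi(u)\,\frac{\mathrm du}u=8\int_0^\infty s\,\Phi(-s)\,\mathrm ds=2.$$

For $K>1$, put $I_K=\int_{1/K}^K\psi(u)\,\mathrm du/u$. In the lower bounds we let $d\to\infty$ first and then $K\to\infty$, so that $I_K\to2$.

**Upper bound.** Apply Theorem 3 with a range $R'\in[1,R]$ and with $\Pi$ the projection on $V^\perp$. The minimum in (7) is at most the average over an orthonormal basis of $V^\perp$. So, provided that $C\delta<1$,

$$(1-C\delta)\,\lambda(\sigma)\le\int\psi(|z|/\sigma)\,m(\mathrm dz)+C\delta,\qquad1\le\sigma\le R'. \tag{D.1}$$

Integrating against $\mathrm d\sigma/\sigma$ on $[1,R']$ gives

$$(1-C\delta)\inf_{1\le\sigma\le R}\lambda(\sigma)\le\frac2{\log R'}+C\delta.$$

Choose $R'=R\wedge\left(\sqrt{d/N}\,/\log^5(2kd)\right)$. Then $\delta\le\log^{-5/3}(2kd)=o(1/\log d)$. By (A3), $\log R'=(1+o(1))\log(R\wedge\sqrt{d/N})$. This proves (9).

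For a single stage, (A.2) gives (D.1) with $\delta=0$ and $R'=R$, hence the bound $2/\log R$.

**Part (i).** Use the Metropolis algorithm with a uniformly distributed direction and a length whose logarithm is uniform on $[-\log K,\log KR]$. For every $\sigma\in[1,R]$, (1) gives $\lambda(\sigma)\ge I_K/\log(K^2R)$.

**Parts (ii) and (iii).** For (ii), use a common shift with $M=\lfloor\log^2d\rfloor$ and $n=\lceil d/\lfloor N/M\rfloor\rceil$. This requires at most $N$ schedules. For (iii), use independent shifts and $n=d$. In both cases take

$$\rho=\sqrt n\,\log n,\qquad\ell_0=KR,$$

and $\lceil\log(K^2R)/\log\rho\rceil$ stages, which is at most $\log R$ for large $d$. In both cases we also have

$$n\lceil d/n\rceil=(1+o(1))\,d,\qquad\log\rho=(1+o(1))\log\sqrt{d/N}.$$

Given the block, the algorithm is equivariant under rotations of that block, and the blocks cover all the coordinates. Therefore

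$$\lambda(\sigma)\ge\frac{d}{n\lceil d/n\rceil}\,\frac{\mathbb E|\Delta|^2}{\sigma^2}=(1-o(1))\,\frac{\mathbb E|\Delta|^2}{\sigma^2}. \tag{D.2}$$

Fix $j$ and condition on $\tau_j$. For either kind of shift, the earlier lengths are then independent. Suppose that $u\triangleq\ell_j/\sigma\in[1/K,K]$. Let $E=\{\tau_{j-1}\le\tau_j\}$, with $E$ the sure event if $j=1$. On $E$ we have $\ell_{j-1}\ge\rho\ell_j$. For $i\ge2$ we always have $\ell_{j-i}\ge\rho^{i-1}\ell_j$. Thus, for $\rho\ge2$, we have $\sum_{i<j}\ell_j/\ell_i\le3/\rho$ on $E$, and so

$$v_j^2\ell_j^2\le u^2+9/\log^2n\quad\text{on }E.$$

The same lower bounds on the lengths and Lemma 8(i) give $\mathbb P[J<j,\ E\mid\tau_j]\le6K/\rho$. Apply Lemma 8(ii) and use $|G_j|^2/n\to1$ in $L^1$. We obtain, uniformly in $j$ and $u\in[1/K,K]$,

$$\sigma^{-2}\,\mathbb E\left[|\Delta|^2;J=j\mid\tau_j\right]\ge\mathbb P[E\mid\tau_j]\,\big(\psi(u)-o(1)\big)-12K^3/\rho. \tag{D.3}$$

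For large $d$, at most two stages can have $\ell_j/\sigma\in[1/K,K]$. The last term of (D.3) therefore contributes $o(1/\log\rho)$ in total.

With a common shift, $\mathbb P[E\mid\tau_j]=1$. As $j$ and $\tau$ vary, $\log\ell_j$ runs through a grid of mesh $(\log\rho)/M\to0$, each point having probability $1/M$. Up to one mesh, the grid spans $[-\log K,\log KR]$. Summing (D.3) gives a Riemann sum, and

$$\mathbb E|\Delta|^2/\sigma^2\ge(I_K-o(1))/\log\rho$$

uniformly in $\sigma\in[1,R]$. With (D.2), this proves (ii).

With independent shifts, $\tau_j$ has density $1/(2\sqrt s)$ on $(0,1)$, and $\mathbb P[E\mid\tau_j=s]\ge\sqrt s$. The product of these two quantities is at least $1/2$. The ranges of the variables $\log\ell_j$ are adjacent intervals of length $\log\rho$ that cover $[-\log K,\log KR]$. Integrating and summing (D.3) gives

$$\mathbb E|\Delta|^2/\sigma^2\ge(I_K-o(1))/(2\log\rho),$$

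which proves (iii). ∎

*Proof of Proposition 5.* Use Algorithm 2 with a common shift, $n=M=1$, $\ell_0=R$, $\rho=100$, and $1+\lfloor\log R/\log100\rfloor$ stages. There are $d$ schedules, and $\lambda(\sigma)=\mathbb E|\Delta|^2/\sigma^2$. For each $\sigma\in[1,R]$, some stage $j$ has $1\le\ell_j/\sigma<100$. For this stage, $v_j\le2/\sigma$, and $\mathbb P[J<j]\le2/99$ by Lemma 8(i). Lemma 8(ii) gives

$$\mathbb P[J=j\mid Z_j=z]\ge2\Phi(-1)-4/99>1/4\qquad\text{for }|z|\le\sigma.$$

The density of $Z_j/\sigma$ on $[-1,1]$ is bounded below by an absolute constant, and the result follows. ∎

## Appendix E: Proof of Theorem 6

Fix $\varepsilon\in(0,1)$, and let $f$ be as in Lemma 8 with $n=d$. The function $u^2f(u)$ decreases on $[4,\infty)$ when $d\ge4$. Also $f(u)=(1+o(1))\mathrm e^{-u^2/8}$ uniformly for $u\le d^{1/5}$.

**Step 1: two bounds for each stage.** Put $D_j=\mathbb E[|\Delta|^2;J=j]$. For every $s>0$,

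$$\mathbb E\left[|Z_j|^2\,2\Phi(-|Z_j|/2s)\right]\le\mathbb E\left[|Z_j|^2\mathrm e^{-|Z_j|^2/8s^2}\right]\le\ell_j^2f(\ell_j/s).$$

The left-hand side is also at most $\psi^\star s^2$. By (A.2),

$$D_j\le\ell_j^2f(\ell_j/\sigma). \tag{E.1}$$

For $j\ge2$, put $\sigma_j=(1+\varepsilon)\min_{i<j}\ell_i/\sqrt d$. We claim that, for some $c=c(\varepsilon)>0$ and all large $d$,

$$D_j\le\min\left\{\psi^\star\sigma_j^2,\ \ell_j^2f(\ell_j/\sigma_j)\right\}+2k\ell_j^2\mathrm e^{-cd}. \tag{E.2}$$

Among $Y_1,\dots,Y_{j-1}$, let $Y_I$ be the point closest to the line through $X$ and $Y_j$. It is almost surely unique. Its definition is symmetric in the rejected candidates, and also in $X$ and $Y_j$. The numbers $\langle Y_I-X,Y_j-X\rangle$ and $\langle Y_I-Y_j,X-Y_j\rangle$ add up to $|Z_j|^2$, so one of them is at least $|Z_j|^2/2$. By (A1),

$$D_j\le2\,\mathbb E\left[|Z_j|^2;\ \langle Z_I,Z_j\rangle\ge|Z_j|^2/2\right].$$

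Given $Z_j$, the index $I$ depends only on the components of $Z_1,\dots,Z_{j-1}$ orthogonal to $Z_j$. These are independent of the components along $Z_j$. Hence

$$D_j\le\mathbb E\left[|Z_j|^2\,2\Phi\left(-\sqrt d\,|Z_j|/2\ell_I\right)\right].$$

The orthogonal components have lengths $\ell_i\chi_i/\sqrt d$, where, given $Z_j$, each $\chi_i^2$ is chi-squared with $d-1$ degrees of freedom. By a Chernoff bound, outside an event of conditional probability at most $k\mathrm e^{-cd}$, all the ratios $\chi_i/\chi_l$ are at most $1+\varepsilon$. In that case $\ell_I\le(1+\varepsilon)\min_{i<j}\ell_i$. This proves (E.2).

**Step 2: discarding stages.** Put

$$K^2=64\log(2kd),\qquad\rho_0=\frac{\sqrt d}{2K},\qquad t^2=(8+\varepsilon)\log(R^2\wedge d).$$

Then $K=d^{o(1)}$, $\rho_0=d^{1/2-o(1)}$, and $4\le t\le K$ for large $d$. Call stage $j$ *active* if $j=1$ or $\ell_j\le K\sigma_j$. The lengths of successive active stages decrease by a factor of at least $\rho_0$.

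The following bounds on the contributions $D_j/\sigma^2$ hold for every $\sigma$.

- By (E.1), the stages with $\ell_j>K\sigma$ contribute at most $kK^2f(K)=o(1/d)$ in total.
- By (E.2), the inactive stages with $\ell_j\le K\sigma$ contribute at most $kK^2\left(f(K)+2k\mathrm e^{-cd}\right)=o(1/d)$ in total.
- At most one active stage has $t\sigma\le\ell_j\le K\sigma$. By (E.1), it contributes at most $t^2f(t)=o\left(t^2/(R^2\wedge d)\right)$.

Therefore

$$\lambda(\sigma)\le\sum_{j\text{ active},\ \ell_j<t\sigma}\frac{D_j}{\sigma^2}+o\left(\frac{t^2}{R^2\wedge d}\right). \tag{E.3}$$

**Step 3: an unfavourable scale.** Suppose first that some active stage $i$ has $\ell_i\in[t,tR]$, and take $\sigma=\ell_i/t$. The sum in (E.3) is then over the active stages after $i$. The first of them, if there is one, has $\sigma_j\le(1+\varepsilon)t\sigma/\sqrt d$. By (E.2), it contributes at most $(1+\varepsilon)^2\psi^\star t^2/d+o(1/d)$. Since $D_j\le\ell_j^2$, the others contribute at most $2t^2/\rho_0^4=o(1/d)$.

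If no active stage has a length in $[t,tR]$, take $\sigma=R$. All the stages in the sum then have $\ell_j<t$. Using $D_j\le\ell_j^2$, the sum is at most $(1+o(1))\,t^2/R^2$.

In both cases,

$$\inf_{1\le\sigma\le R}\lambda(\sigma)\le\left((1+\varepsilon)^2+o(1)\right)t^2\max\left\{\frac1{R^2},\frac{\psi^\star}d\right\}.$$

The error is uniform over schedules and acceptance functions. Letting $\varepsilon\to0$ gives the upper bound in (10).

**Step 4: attainment.** Now put $t^2=(8-\varepsilon)\log(R^2\wedge d)$. For $\kappa\in[0,3]$, define

$$\psi_\kappa(u)\triangleq2u^2\,\Phi\left(-\tfrac12\sqrt{u^2+\kappa^2}\right).$$

This function is log-concave on $(0,\infty)$, so its minimum on an interval is attained at an endpoint. The Gaussian tail estimate gives

$$\psi_\kappa(t)\ge C^{-1}\,t\,(R^2\wedge d)^{-1+\varepsilon/8}, \tag{E.4}$$

which is of larger order than $t^2/(R^2\wedge d)$.

Let $W=|G|/\sqrt d$ with $G\sim\mathcal N(0,\mathrm I_d)$. With probability tending to one, $|W-1|\le d^{-1/4}$. The derivative of $\log\Phi(-x)$ is $O(1+x)$ for $x\ge0$. Consequently, uniformly in $0<u\le t$ and $\kappa\in[0,3]$,

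$$\mathbb E\left[2u^2W^2\,\Phi\left(-\tfrac W2\sqrt{u^2+\kappa^2}\right)\right]\ge(1-o(1))\,\psi_\kappa(u). \tag{E.5}$$

Suppose that $R^2\le d/\psi^\star$. Use one stage with $\ell_1=t$. Then $u=t/\sigma\in[t/R,t]$, and (E.4) and (E.5) give

$$\lambda(\sigma)\ge(1-o(1))\min\{\psi_0(t/R),\psi_0(t)\}=(1-o(1))\,t^2/R^2.$$

Suppose now that $R^2>d/\psi^\star$. Take $\rho=\sqrt d/\ell^\star$ and $\ell_j=tR\rho^{1-j}$. Use rule (4) with $1+\lceil\log R/\log\rho\rceil$ stages, which is at most $\log R$ for large $d$. Given $\sigma\in[1,R]$, let $j$ be the first stage with $u\triangleq\ell_j/\sigma\le t$. Then $t/\rho<u\le t$, and

$$v_j^2\ell_j^2\le u^2+\kappa^2,\qquad\text{where }\ \kappa^2\triangleq\frac{d}{\rho^2-1}\to(\ell^\star)^2.$$

By Lemma 8(i), $\mathbb P[J<j]\le\sum_{i\ge1}f(\rho^iu)\le C/(\rho u)^4$. Lemma 8(ii) and (E.5) yield

$$\lambda(\sigma)\ge(1-o(1))\,\psi_\kappa(u)-\frac{Cu^2}{(\rho u)^4}.$$

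The last term is $o(\psi_\kappa(u))$, uniformly in $u$. Indeed, for $u\le1$ the ratio $\psi_\kappa(u)/u^2$ is bounded below, while $\rho u>t\to\infty$. For $1\le u\le t$, this ratio is at least $1/d$ for large $d$ by (E.4), while $(\rho u)^{-4}\le C/d^2$.

Finally, $\psi_\kappa(t/\rho)=(1+o(1))\,\psi^\star t^2/d$, and $\psi_\kappa(t)$ is of larger order. Hence $\lambda(\sigma)\ge(1-o(1))\,\psi^\star t^2/d$ for all $\sigma\in[1,R]$. Letting $\varepsilon\to0$ completes the proof. ∎
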